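# Skew Symmetry Changes the Depth Scaling Law

Claude

*Autonomous unpublished manuscript*

## Weight-Tied In-Context Learning on Power-Law Data

## Abstract

A weight-tied linear transformer runs gradient descent with one fixed preconditioner. Suppose that the data covariance has eigenvalues $i^{-\nu}$ and is rotated at random in every context, so that the weights cannot know its eigenvectors. The known depth scaling law is then that of plain gradient descent, $L^{-\beta}$, where $\beta$ is the source exponent. We show that this law is optimal among **symmetric** weights, but not among all weights. For $\nu>1$ and $0<\beta<1$, the optimal dimension-free law for the typical loss is
$$L^{-\nu\beta/\max\{1,\,\nu-1/2\}+o(1)},$$
with a **phase transition** at $\nu=3/2$.

The upper bound comes from an explicit random matrix, drawn independently of the data. It shortens the time needed to learn the $k$-th eigendirection by a factor $k^\alpha$, for any $\alpha<\min\{1/2,\nu-1\}$, without momentum or a step-size schedule. The same matrix makes single-pass stochastic gradient descent minimax optimal on a range of hard noisy regression problems.

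# 1 Introduction

## 1.1 Background

Under a standard sparsity pattern, a layer of linear attention performs a step of preconditioned gradient descent on the examples in its context [Ahn+23]. Tying the weights repeats that step. If the covariance $\Sigma$ is the same in all contexts, the preconditioner can store $\Sigma^{-1}$. If $\Sigma$ is rotated at random, there seems to be nothing to store except a step size.

## 1.2 Motivation

Ott [Ott25] found that this intuition fails. For isotropic data in dimension two and at depth two, he proved that the optimal tied preconditioner has a skew-symmetric part once there are at least 15 examples. His experiments show the same effect at larger sizes. He left open whether it reflects a general principle of optimisation, and whether it survives noise or harder tasks. We study the following form of that question.

**Can a fixed matrix that knows no eigenvector of the problem improve the exponent at which gradient descent converges?**

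## 1.3 Contributions

**Contributions for in-context learning.** We determine the optimal dimension-free depth exponent of the sparse weight-tied transformer on rotated power-law data (Theorem 2.4). It exceeds the best symmetric exponent for every $\nu>1$. The upper bound also covers finite contexts. The lower bound makes no assumption of boundedness, normality or stability.

**Contributions for optimisation.** One distribution of matrices accelerates gradient descent on every quadratic in a class of polynomially decaying spectra (Theorem 3.3). The result is non-asymptotic, and its constants do not depend on the dimension. Corollary 5.1 extends the gain to noisy stochastic gradients.

# 2 In-context learning with power-law data

## 2.1 Model, data, and loss

We write $s_j(X)$ for the singular values in decreasing order, $\|X\|$ for the operator norm, and $|X|=(X^*X)^{1/2}$. Constants $c,C>0$ may change between lines and never depend on $d,n,L$.

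**Definition 2.1** (Rotated power-law data [BLP26]). Fix $\nu>1$ and $0<\beta<1$. Put $\lambda_i=i^{-\nu}$, $\rho_i=i^{-1-\nu\beta}$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Each context draws a Haar orthogonal matrix $O$ and then, independently,
$$x^{(1)},\dots,x^{(n+1)}\sim\mathcal N(0,O\Lambda O^\top),\qquad w_*\sim\mathcal N\big(0,O\operatorname{diag}(\rho_i/\lambda_i)O^\top\big).$$
The input $Z_0$ has columns $(x^{(i)},w_*^\top x^{(i)})$, with the last label replaced by zero.

**Definition 2.2** (Weight-tied transformer). Given $A\in\mathbb R^{d\times d}$, set
$$Z_{t+1}=Z_t-\tfrac1n\operatorname{diag}(0_{d\times d},1)\,Z_t\operatorname{diag}(I_n,0)\,Z_t^\top\operatorname{diag}(A^\top,0)\,Z_t .$$
The prediction at depth $L$ is $-[Z_L]_{d+1,n+1}$.

By [Ahn+23] and [Ott25, Lemma 2.4.9], the prediction equals $\langle w_L,x^{(n+1)}\rangle$, where
$$w_0=0,\qquad w_{t+1}=w_t-A\widehat\Sigma(w_t-w_*),\qquad \widehat\Sigma=\tfrac1n\textstyle\sum_{i\le n}x^{(i)}x^{(i)\top}.$$
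Average the squared error over $w_*$ and the query. In the coordinates $\Lambda^{1/2}O^\top(w_t-w_*)$, this gives
$$f(A)=\sum_{i\le d}\rho_i\|(I-BW)^Le_i\|^2,\qquad B=\Lambda^{1/2}O^\top AO\Lambda^{1/2}.\tag{2.1}$$
Here $nW$ is a standard Wishart matrix with $n$ degrees of freedom, independent of $O$. The long-context limit $n=\infty$ means $W=I$. Thus $f(A)$ is a random variable depending on $O$ and $W$.

## 2.2 Problem statement and main theorem

**Problem 2.3.** How fast can $f(A)$ decay in $L$, with high probability and with constants independent of $d$?

**Theorem 2.4** (Main theorem: depth scaling law). *Let $p_*=\max\{1,\nu-\frac12\}$ and $\varepsilon,\delta>0$. There are $c,C,L_0$, depending only on $\nu,\beta,\varepsilon,\delta$, with the following properties.*

*(i) For all $d\ge L\ge1$ and $1\le n\le\infty$, there is a deterministic $A$ such that, with probability at least $1-\delta$,*
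$$f(A)\le C\big(L^{-\nu\beta/p_*+\varepsilon}+n^{-\nu\beta}\big).$$

*(ii) Let $n=\infty$ and $L\ge L_0$. Take any $d\ge L^2$ if $\nu\ge3/2$, and take $d=L$ if $\nu<3/2$. Every $A$ satisfies $f(A)\ge cL^{-\nu\beta/p_*-\varepsilon}$ with probability at least $1/10$.*

*(iii) Let $n=\infty$ and $d\ge L\ge L_0$. Every symmetric $A$ satisfies $f(A)\ge cL^{-\beta}$ with probability at least $1/10$.*

*Proof.* Part (i) is proved in Section 3.5. Parts (ii) and (iii) are proved in Section 4. ∎

In particular, if $\mathsf Q$ denotes the $0.95$-quantile and $n=\infty$, then
$$\sup_{d\ge L}\ \inf_A\ \mathsf Q[f(A)]=L^{-\nu\beta/p_*+o(1)} .$$
The rate in (iii) is attained by $A=I$. The term $n^{-\nu\beta}$ is necessary when $d\ge2n$: the matrix $(I-BW)^L-I$ has rank at most $n$, so $f(A)\ge\sum_{n<i\le d}\rho_i$.

**Table 2.1** Optimal dimension-free depth exponents.

| Tied weights | $1<\nu\le3/2$ | $\nu\ge3/2$ |
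|---|---|---|
| Symmetric | $\beta$ | $\beta$ |
| Arbitrary | $\nu\beta$ | $2\nu\beta/(2\nu-1)$ |

## 2.3 Relation to existing work

**Looped transformers.** Besides [Ott25], the closest work is that of Bordelon, Letey and Pehlevan [BLP26]. They show that gradient flow from zero keeps the tied matrix scalar, and they derive the law $L^{-\beta}$. Theorem 2.4 is consistent with their result and shows that the architecture can express a better exponent. Gatmiry et al. [Gat+24] give $O(\kappa)$ loops and $O(\sqrt\kappa)$ untied layers for condition number $\kappa$, at fixed accuracy. Chen et al. [Che+26] improve on scalar tied steps by adding memory connections. We leave the architecture unchanged.

**Power-law acceleration.** Scheduled momentum achieves the larger exponent $2\beta$ (see [Yar25]), but its coefficients vary with time. Yarotsky and Velikanov [YV24] prove that stable stationary methods with scalar coefficients and finitely many memory vectors cannot improve the exponent of gradient descent. Yarotsky [Yar25] overcomes this with infinite memory, which realises a transfer function behaving like a fractional power. A fractional power also drives our proof, but it is produced by a constant matrix with no memory vectors.

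**Skew perturbations.** Acceleration by skew-symmetric terms appears in [HHS93; LNP13; Fut+21]. The optimal perturbation of [LNP13] is built from the Hessian, and our trace argument in Section 4.3 parallels their bound on the spectral gap. Our perturbation is independent of the Hessian.

**Tools.** Our matrix is a non-symmetric relative of the matrix models for free stable laws [BG05]. We use the linearisation method [HT05], a Fock-space factorisation in the manner of Lehner [Leh99], and the comparison theorem of Bandeira, Boedihardjo and van Handel [BBH23].

# 3 Acceleration by a fixed matrix

## 3.1 The preconditioner

Fix $1<\nu\le\nu'$ and $0<\alpha<\min\{\frac12,\nu-1\}$. Put
$$p=\nu-\alpha>1,\qquad q=\frac1{1-\alpha}\in(1,2).$$
Every $p\in(p_*,\nu)$ arises in this way. Sections 3.1–3.4 allow the following spectra.

**Definition 3.1** (Admissible covariance). A matrix $\Sigma\succ0$ with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_d$ is *admissible* if $\lambda_i\ge i^{-\nu'}$ and the sequence $0,\lambda_1^{-1/\nu},\dots,\lambda_d^{-1/\nu}$ is convex.

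This includes every power law with exponent in $[\nu,\nu']$. Writing $\mu_k=k^\alpha\lambda_k$, convexity gives
$$\lambda_j\le(i/j)^\nu\lambda_i,\qquad \mu_j\le(i/j)^p\mu_i\qquad(i\le j).\tag{3.1}$$

**Definition 3.2** (The preconditioner). Let $U$ be the planar rotation by $\pi/2+\theta$. Let $G_1,G_2,\dots$ be independent $d\times2$ standard Gaussian matrices, and let $b_j=bj^{-1/q}$. Define
$$A=I+\sum_{j\ge1}b_j\big(G_jUG_j^\top+2\sin\theta\,I\big).$$
The summands are centred and $\sum b_j^2<\infty$, so the series converges almost surely.

For $\theta=0$, this is the identity plus a skew-symmetric matrix, the form seen in [Ott25]. We take $\theta>0$. Each rotation then points slightly uphill, and a scalar term compensates on average. Informally, the $k$-th mode avoids the first $k$ rotation planes but keeps their compensation, which has size $k^\alpha$.

**Theorem 3.3** (Acceleration of every direction). *For $\delta>0$, there are $\theta,b,\eta_0,C>0$, depending only on $\nu,\nu',\alpha,\delta$, with the following property. For each $d$ and each admissible $\Sigma$, with probability at least $1-\delta$,*
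$$\|\Sigma^{1/2}(I-\eta A\Sigma)^tw\|^2\le C\sum_i\min\{\lambda_i,\lambda_k\}\,w_i^2$$
*holds simultaneously for all $w$, $k\le d$, $0<\eta\le\eta_0$ and $t\ge1/(\eta k^\alpha\lambda_k)$. Here $w_i$ are the coordinates of $w$ in an eigenbasis of $\Sigma$.*

Plain gradient descent gives this bound after $1/\lambda_k$ steps. For example, take $\lambda_i=i^{-3/2}$, $\|w\|\le1$ and $t\le d$. The usual rate $1/t$ becomes $t^{-3/2+\varepsilon}$.

The law of $A$ is invariant under orthogonal conjugation, so we assume $\Sigma=\Lambda$. For $J\ge0$, split
$$A=a_JI+GU_JG^\top+E_J.\tag{3.2}$$
Here $G=[G_1,\dots,G_J]$, $U_J=\bigoplus_{j\le J}b_jU$, $a_J=1-\operatorname{tr}U_J\le1+CbJ^\alpha$, and $E_J$ is the sum over $j>J$.

Let $Y_k=\operatorname{diag}(\min\{1,(k/i)^{\nu/2}\})$, so that $\|Y_k\|_F^2\le Ck$. For integers $k,M\ge1$, Lemma A.2 gives
$$\big(\mathbb E\|Y_kE_{Mk}Y_k\|^{2k}\big)^{1/(2k)}\le Cbk^\alpha M^{\alpha-1/2},\qquad \mathbb E\|Y_1E_0Y_1\|\le Cb.\tag{3.3}$$

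We will choose $\theta$, then $M$, then a threshold $k_1$, and finally $b$. Unmarked constants are independent of $M,k_1,b$ until Step 4 of Proposition 3.7.

## 3.2 The effective step size

Put $\vartheta=\pi/(2p)$, and fix $\vartheta<\vartheta_1<\vartheta_2<\pi/2$. Write $\xi=\xi_{j\pm}=b_je^{\pm i(\pi/2+\theta)}$. For $g\neq0$ with $|\arg g|\le\vartheta_1$, define
$$\Gamma_J(g)=1-\sum_{j\le J,\pm}\frac{g\xi^2}{1+g\xi},\qquad N(g)=\sum_{j\ge1,\pm}\frac{|\xi|^2}{|1+g\xi|^2},\qquad \Gamma_*(g)=1+c_\theta b^qg^{q-1}.$$
Here $c_\theta=-2\kappa_q\cos(q(\pi/2+\theta))$ and $\kappa_q=q\int_0^\infty t^{1-q}(1+t)^{-1}dt$. For small $\theta$, we have $c_\theta\asymp1$ and $|1+g\xi|\ge c(1+|g\xi|)$.

**Lemma 3.4** (Strict damping). *There are $\theta>0$ and $b_0\in(0,1]$ such that, for $b\le b_0$:*

*(a) $|\Gamma_\infty(g)-\Gamma_*(g)|\le Cb$.*

*(b) If also $|\arg(g\Gamma_*(g))|\le\vartheta_1$, then $N(g)\operatorname{Re}g\le(1-c)\operatorname{Re}\Gamma_*(g)$.*

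*Proof.* Suppose that $|F'|\le C$ and $F(x)=O(x^2)$ at zero. Since $\sum_j\int_{j-1}^j(by^{-1/q}-b_j)\,dy\le Cb$,
$$\sum_jF(b_j)=qb^q\int_0^\infty F(x)x^{-1-q}dx+O(b).$$
The summands below, viewed as functions of $b_j$, have derivatives bounded uniformly in $g$. Rotating the ray of integration gives
$$q\int_0^\infty\frac{t^{1-q}e^{2i\chi}}{1+te^{i\chi}}\,dt=\kappa_qe^{iq\chi}\qquad(|\chi|<\pi).$$
These two formulas prove (a).

For (b), put $\varphi=\arg g$ and $r=b^q|g|^{q-1}$. We use the identities
$$\operatorname{Re}\frac{\xi}{1+g\xi}=\frac{\operatorname{Re}\xi+|\xi|^2\operatorname{Re}g}{|1+g\xi|^2},\qquad 1-\frac1{|1+te^{i\chi}|^2}=\frac1{\sin\chi}\operatorname{Im}\frac{te^{2i\chi}}{1+te^{i\chi}}.$$
They give
$$\operatorname{Re}\Gamma_\infty(g)-N(g)\operatorname{Re}g=1+\sin\theta\sum_{j,\pm}b_j\big(1-|1+g\xi|^{-2}\big)=1+r\sin\theta\,I_\theta(\varphi)+O(b),$$
where
$$I_\theta(\varphi)=\kappa_q\sum_\pm\frac{\sin(q(\pi/2+\theta\pm\varphi))}{\sin(\pi/2+\theta\pm\varphi)},\qquad I_0(\varphi)=2\kappa_q\sin\frac{q\pi}2\cdot\frac{\cos q\varphi}{\cos\varphi}.$$
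As $r\to\infty$, the argument of $g\Gamma_*(g)$ tends uniformly to $q\varphi$. Hence there is $r_0$, independent of small $\theta$, such that $r\ge r_0$ forces $q|\varphi|\le\vartheta_2$.

Fix $\theta>0$ so small that $I_\theta\ge c$ on this range of $\varphi$, and that $|r\sin\theta\,I_\theta(\varphi)|\le1/2$ whenever $r\le r_0$. The difference above is then at least $c(1+r)-Cb$. Together with (a), this proves (b) for small $b_0$. ∎

The next lemma assigns an effective step size $\Gamma$ to each spectral parameter $z$.

**Lemma 3.5** (Self-consistency). *Let $z\ne0$ and $\operatorname{Re}z\ge0$. There is $g\neq0$ such that $\Gamma=\Gamma_*(g)$ satisfies $|\arg g|\le|\arg(g\Gamma)|\le\vartheta$ and the following holds. With*
$$k=\#\{i:\lambda_i\ge|z/\Gamma|\},\qquad D=(z\Lambda^{-1}+\Gamma I)^{-1},$$
*we have $|\Gamma|\ge1$ and*
$$\Gamma\operatorname{tr}D=g\Gamma+O(1),\qquad ck\le|g\Gamma|\le C(k+1),\qquad \operatorname{Re}\Gamma\asymp|\Gamma|\asymp1+bk^\alpha,\tag{3.4}$$
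$$|D|\asymp\Lambda(|z|+|\Gamma|\Lambda)^{-1}\preceq Y_{k+1}^2/|\Gamma|.\tag{3.5}$$

*Proof.* **Step 1: The data.** Let $y(x)$ interpolate the convex sequence of Definition 3.1 linearly, and put
$$\Psi(\omega)=\int_0^d\frac{dx}{1+\omega y(x)^\nu},\qquad|\arg\omega|\le\nu\vartheta.$$
Note that $\nu\vartheta=\pi/2+\alpha\vartheta<3\pi/4$. We claim that $|\arg\Psi(\omega)|\le|\arg\omega|/\nu$.

By conjugation, take $\phi=\arg\omega>0$. The function $\operatorname{Im}[e^{i\phi/\nu}/(1+\omega y^\nu)]$ changes sign once on $(0,\infty)$, from positive to negative. Its integral vanishes, because $\int_0^\infty(1+\omega y^\nu)^{-1}dy$ is a positive multiple of $\omega^{-1/\nu}$. Hence every partial integral $\int_0^Y(1+\omega y^\nu)^{-1}dy$ has argument in $[-\phi/\nu,0]$. By convexity, $dx/dy$ is nonincreasing, so $\Psi$ is a positive combination of such integrals. This proves the claim.

**Step 2: The preconditioner.** On the open right half-plane, $\Phi(g)=g\Gamma_*(g)$ has $\operatorname{Re}\Phi'>0$ and is therefore injective. Moreover, $|\Phi(g)|\ge|g|$, and $\arg\Phi(g)$ lies between $\arg g$ and $q\arg g$. The imaginary axis is thus mapped outside the open right half-plane. The image meets that half-plane in a nonempty, open and relatively closed set, so it contains all of it.

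Consequently, $\Gamma(\psi)=\Gamma_*(\Phi^{-1}(\psi))$ is continuous on $|\arg\psi|\le\vartheta$, with $\Gamma(0)=1$. It satisfies
$$|\arg\Gamma(\psi)|\le(1-1/q)|\arg\psi|=\alpha|\arg\psi|,\qquad|\Gamma(\psi)|\asymp1+b|\psi|^\alpha.$$
The second relation follows from $|\psi|\asymp|g|+(b|g|)^q$.

**Step 3: A fixed point.** The map $\psi\mapsto\Psi(z/\Gamma(\psi))$ sends the compact convex set $\{|\arg\psi|\le\vartheta,\ |\psi|\le Cd\}$ into itself. Brouwer's theorem gives a fixed point $\psi=g\Gamma\ne0$.

Put $\omega=z/\Gamma$. Then $\Gamma\operatorname{tr}D=\sum_i(1+\omega/\lambda_i)^{-1}$. This sum differs from $\Psi(\omega)$ by at most the total variation of $s\mapsto(1+\omega s)^{-1}$, which is bounded. The estimate $|1+\omega s|\asymp1+|\omega|s$ and (3.1) give (3.5), and hence $|\psi|\le C(k+1)$. The integrand of $\Psi$ stays in a cone of opening at most $3\pi/4$, so $|\psi|\ge ck$. The bounds on $\Gamma$ follow from Step 2. ∎

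## 3.3 A dimension-free resolvent bound

For block-diagonal matrices, let $\mathcal S(X_1\oplus X_2)=(\operatorname{tr}X_2)I\oplus(\operatorname{tr}X_1)I$. The *free model* of a Gaussian matrix replaces its independent standard Gaussians by free standard semicircular variables.

**Lemma 3.6** (Invertibility of the free model). *Let $R=R_1\oplus R_2$ be normal and invertible. Suppose that $x_1,x_2>0$ and $M\ge1$ satisfy*
$$x_1\|R_1\|_F^2\le x_2,\qquad x_2\|R_2\|_F^2\le(1-c)x_1,$$
$$\|R_i\|\le C/x_i,\qquad\operatorname{tr}|R_1|\le Cx_2,\qquad\operatorname{tr}|R_2|\le CMx_1.$$
*For a real standard Gaussian matrix $G$, put*
$$\mathcal L=R^{-1}+\mathcal S(R)+\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},\qquad V=V_1\oplus V_2=|R_1|^{1/2}\oplus\sqrt M\,|R_2|^{1/2}.$$
*Then $\|(V\mathcal L_{\rm free}V)^{-1}\|\le1/c_1$, where $c_1\in(0,1]$ depends only on $c,C$.*

*Proof.* Realise the semicircular variables as $l_{ij}+l_{ij}^*$, where the creation operators $l_{ij}$ are isometries with orthogonal ranges. Let $e_i,e'_j$ be the bases of the two blocks, and put $\ell=\sum_{i,j}(e_ie_j'^\top+e'_je_i^\top)\otimes l_{ij}$. Then $\ell^*X\ell=\mathcal S(X)$ for block-diagonal $X$. Therefore
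$$\mathcal L_{\rm free}=(1+\ell^*R)R^{-1}(1+R\ell).$$
Consider the positive map $\Theta(X)=\mathcal S(R^*XR)$ and the matrix $X_0=x_1I\oplus x_2I$. The hypotheses give
$$\Theta(V^{-2})\preceq CX_0,\qquad\Theta(X_0)\preceq X_0,\qquad\Theta^2(X_0)\preceq(1-c)X_0.$$
For $j\ge1$, it follows that
$$\|V^{-1}(R\ell)^j|R|^{1/2}\|^2=\||R|^{1/2}\Theta^j(V^{-2})|R|^{1/2}\|\le C(1-c)^{j/2}.$$
For $j=0$, the left side is at most one. The Neumann series converges and bounds $V^{-1}(1+R\ell)^{-1}|R|^{1/2}$. Replacing $R$ by $R^*$ and taking adjoints bounds $|R|^{1/2}(1+\ell^*R)^{-1}V^{-1}$. The required inverse is the product of these two operators with the unitary $R|R|^{-1}$ between them. ∎

For $r>0$, define
$$K(r)=\max\big(\{1\}\cup\{k\le d:\mu_k\ge r\}\big),\qquad P_r=rI+K(r)^\alpha\Lambda.$$
By (3.1),
$$K(r')\le2(r/r')^{1/p}K(r)\qquad(r'\le r).\tag{3.6}$$

**Proposition 3.7** (Resolvent bound). *There are $b,\epsilon_0,C>0$, depending only on $\nu,\nu',\alpha,\delta$, such that $B=\Lambda^{1/2}A\Lambda^{1/2}$ has the following properties with probability at least $1-\delta$. It is invertible, $\|B\|\le2$, $s_j(B)\le Cj^{-p}$ for all $j$, and*
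$$\|P_{|z|}^{1/2}(z+B)^{-1}P_{|z|}^{1/2}\|\le C\qquad(z\ne0,\ |\arg z|\le\pi/2+\epsilon_0).\tag{3.7}$$

*Proof.* For each $z\neq0$ with $\operatorname{Re}z\ge0$, fix $g,\Gamma,k,D$ as in Lemma 3.5. Our first goal is
$$s_{\min}\big(|D|^{1/2}(z\Lambda^{-1}+A)|D|^{1/2}\big)\ge c_1/4.\tag{3.8}$$

**Step 1: One point with large $k$.** Put $J=Mk$ and $m=\min\{d,k^2\}$. Below, $o(1)$ refers to $k\to\infty$ with $M$ fixed, uniformly in $z$, $d$, the spectrum and $b\le b_0$.

Write $D=R_1\oplus D'$, where $R_1$ has size $m$. By (3.5),
$$\|D'\|\le Ck^{-\nu}/|\Gamma|,\qquad\operatorname{tr}|D'|\le Ck^{2-\nu}/|\Gamma|.$$
Hence $g'=\operatorname{tr}R_1=(1+o(1))g$ and $\Gamma_*(g')=(1+o(1))\Gamma$. Set
$$R_2=-(U_J^{-1}+g'I)^{-1},\qquad x_1=\operatorname{Re}\Gamma,\qquad x_2=\operatorname{Re}g'\asymp|g|.$$
Since $\operatorname{Re}z\ge0$,
$$x_2=\sum_{i\le m}|D_{ii}|^2\operatorname{Re}(z/\lambda_i+\Gamma)\ge x_1\|R_1\|_F^2.$$
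The matrix $R_2$ is normal, with eigenvalues $-\xi/(1+g'\xi)$. For large $k$, Lemma 3.4(b) applies at $g'$ and gives $x_2\|R_2\|_F^2\le(1-c)x_1$. Also, $\|R_2\|\le C/|g|$, so $\operatorname{tr}|R_2|\le CJ/|g|\le CM|\Gamma|$. The remaining hypotheses of Lemma 3.6 follow from (3.4) and (3.5).

Form $\mathcal L$ from the first $m$ rows of $G$. We have
$$\|V_1\|^2\le C/|\Gamma|,\quad\|V_1\|_F^2\le C|g|,\quad\|V_2\|^2\le CM/|g|,\quad\|V_2\|_F^2\le CM^2|\Gamma|.$$
In the notation of Fact A.3, the matrix $V\mathcal LV$ therefore has
$$\sigma\le\max\{\|V_1\|\|V_2\|_F,\|V_1\|_F\|V_2\|\}\le CM,\qquad v\le2\|V_1\|\|V_2\|\le C\sqrt{M/k}.$$
Its size is at most $k^2+2Mk$. For large $k$, Fact A.3 gives $s_{\min}(V\mathcal LV)\ge c_1/2$, except with probability $e^{-c_Mk}$.

Now consider the full matrix
$$\widehat V\begin{pmatrix}z\Lambda^{-1}+a_JI+E_J&G\\G^\top&-U_J^{-1}\end{pmatrix}\widehat V,\qquad\widehat V=|D|^{1/2}\oplus V_2.\tag{3.9}$$
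By (3.2), its Schur complement is the matrix in (3.8). It suffices to bound the inverse of (3.9). After reordering coordinates, (3.9) differs from the direct sum of $V\mathcal LV$ and the unitary $|D'|D'^{-1}$ by four terms.

- *The first $m$ diagonal entries.* Since $a_J-\operatorname{tr}R_2=\Gamma_J(g')$, the error is $|R_1|(\Gamma_J(g')-\Gamma)$. We have $|\Gamma_J(g')-\Gamma_\infty(g')|\le C|g|b^2J^{2\alpha-1}\le C|\Gamma|M^{2\alpha-1}$. By Lemma 3.4(a), the error has norm at most $C(M^{2\alpha-1}+b)+o(1)$.
- *The other diagonal entries.* The error is at most $\|D'\||a_J-\Gamma|\le CM^\alpha k^{-\nu}=o(1)$.
- *The other rows of $G$.* By Fact A.1 with $r=2k$, their weighted norm is at most $CMk^{(1-\nu)/2}=o(1)$, except with probability $e^{-k}$.
- *The tail $E_J$.* By (3.3)–(3.5), its weighted norm is at most $CM^{\alpha-1/2}$, except with probability $e^{-k}$.

Fix $M$ large and decrease $b_0$. For all large $k$, the errors total at most $c_1/4$. Thus (3.8) fails with probability at most $3e^{-c_Mk}$.

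**Step 2: A net.** By (3.5), inequality (3.8) implies
$$s_{\min}\big(H_z^{-1/2}(z+B)H_z^{-1/2}\big)\ge c,\qquad H_z=|z|I+|\Gamma|\Lambda.$$
The bound persists, with $c/2$ and the same $H_z$, for all $z'$ with $|z'-z|\le\frac c2(|z|+\lambda_d)$.

Choose a small positive point $z_0\asymp\lambda_d$, with $z_0\le\lambda_d$, whose disc contains $\{|z'|\le z_0\}$. Add a bounded number of points in each dyadic half-annulus of $\{|z|\ge z_0,\ \operatorname{Re}z\ge0\}$. For some $\epsilon_0>0$, every remaining $z'$ with $|\arg z'|\le\pi/2+\epsilon_0$ then lies in the disc of a net point of comparable modulus.

A net point with a given $k\ge2$ satisfies $ck^{-\nu'}\le|z|\le C\mu_k\le C$. There are at most $C\log k$ such points. Fix $k_1$ so large that Step 1 applies to all $k\ge k_1$ and that $\sum_{k\ge k_1}3Ce^{-c_Mk}\log k\le\delta/3$.

**Step 3: Small $k$.** If $k<k_1$, then $|\Gamma-1|\le C_{k_1}b$ and $|D|\preceq C_{k_1}Y_1^2$. The matrix in (3.8) is within $C_{k_1}(b+\|Y_1E_0Y_1\|)$ of the unitary $|D|D^{-1}$. Now fix $b$ small enough. By (3.3), outside one event of probability $\delta/3$, inequality (3.8) holds for all such $z$, and $\|B\|\le1+\|Y_1E_0Y_1\|\le2$.

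**Step 4: The weights.** Constants may now depend on $b$. By (3.4), $|\Gamma|\ge c(k+1)^\alpha$. If $K=K(|z|)>k+1$, then
$$\mu_K\ge|z|\ge|\Gamma|\lambda_{k+1}\ge c\mu_{k+1}\ge c\big(K/(k+1)\big)^p\mu_K.$$
Hence $K\le C(k+1)$ in every case, and $P_{|z|}\preceq CH_z$. By (3.6), the same holds for $P_{|z'|}$ when $|z'|\asymp|z|$. For $|z'|\le z_0$, use $K(|z'|)=K(z_0)=d$. This proves (3.7). The bound of Step 2 at $z'=0$ shows that $B$ is invertible.

**Step 5: Singular values.** Take $J=k$ in (3.2). Removing $GU_kG^\top$ and the first $k$ rows and columns changes $B$ by rank at most $4k$. Hence
$$s_{4k+1}(B)\le\lambda_k\big(a_k+\|Y_kE_kY_k\|\big).$$
By (3.3), Markov's inequality and a union bound, this is at most $Ck^{-p}$ for all $k$, except with probability $\delta/3$. ∎

## 3.4 From the resolvent to the iterates

*Proof of Theorem 3.3.* Work on the event of Proposition 3.7, with $\epsilon_0<\pi/2$. Put $\eta_0=\frac13\sin\epsilon_0$, $T=I-\eta B$ and $\tau=\eta t\ge1$. The spectrum of $B$ lies in the interior of
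$$\Omega=\{|\zeta|\le1/\tau\}\cup\{|\zeta|\le3,\ |\arg\zeta|\le\pi/2-\epsilon_0\}.$$
Write $\|u\|_r^2=r\,u^*P_r^{-1}u\le\|u\|^2$. On and outside $\partial\Omega$, the bounds (3.7) and $\|B\|\le2$, followed by (3.6), give
$$\|(\zeta-B)^{-1}u\|\le C|\zeta|^{-1}\|u\|_{|\zeta|}\le C\tau\|u\|_{1/\tau}.\tag{3.10}$$
On $\partial\Omega$, we have $|1-\eta\zeta|^t\le Ce^{-c\tau|\zeta|}$. Its integral with respect to arc length is at most $C/\tau$. Cauchy's formula yields
$$\|T^tu\|\le C\|u\|_{1/\tau},\qquad\|T^tB\|\le C/\tau.\tag{3.11}$$
If $1/\tau\le\mu_k$, then $K(1/\tau)\ge k$, and so
$$\|u\|_{1/\tau}^2\le\sum_i\min\{1,\lambda_k/\lambda_i\}|u_i|^2.$$
Take $u=\Lambda^{1/2}w$. ∎

## 3.5 Finite contexts

*Proof of Theorem 2.4(i).* Let $\lambda_i=i^{-\nu}$, and take $p>p_*$ close to $p_*$. For a small constant $c_2$, put
$$k=\big\lfloor\min\{(\eta_0L)^{1/p},c_2n\}\big\rfloor,\qquad\eta=k^p/L,\qquad\tau=k^p.$$
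If $k=0$, the zero matrix satisfies the claim. Otherwise we use $\eta A$, with $A$ from Definition 3.2. Since $\beta<1$,
$$\sum_i\rho_i\|e_i\|_{1/\tau}^2\le\sum_i\rho_i\min\{1,(i/k)^\nu\}\le Ck^{-\nu\beta}.\tag{3.12}$$
For $n=\infty$, this bounds $f(\eta A)$ by (3.11).

For finite $n$, condition on a matrix $B$ as in Proposition 3.7. Set
$$\Xi=W-I,\quad F_\zeta=(\zeta-B)^{-1}B,\quad H=\tau(B^\top B+BB^\top)^{1/2},\quad Q=\min\{H,1\}^{1/2},$$
where the minimum acts on eigenvalues. Then $\|Q\|_F^2\le\sum_j\min\{1,C\tau j^{-p}\}\le Ck$.

On and outside $\partial\Omega$, (3.10) bounds $F_\zeta$, $H^{-1}F_\zeta$ and $F_\zeta H^{-1}$ by a constant. Thus $Q^{-2}F_\zeta$ and $F_\zeta Q^{-2}$ are bounded. By Heinz's inequality, so is $\widetilde F_\zeta=Q^{-1}F_\zeta Q^{-1}$.

Lemma A.2 gives $\mathbb E\|Q\Xi Q\|\le C\sqrt{k/n}$. For small $c_2$, there is therefore an event $\mathcal G$ of probability at least $1-\delta$ on which $\|\widetilde F_\zeta Q\Xi Q\|\le1/2$ for all these $\zeta$. On $\mathcal G$,
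$$(\zeta-BW)^{-1}=\big[I+Q(I-\widetilde F_\zeta Q\Xi Q)^{-1}\widetilde F_\zeta Q\Xi\big](\zeta-B)^{-1}.$$
In particular, $\partial\Omega$ encloses the spectrum of $BW$.

For a fixed vector $v$, we have $\mathbb E\|Q\Xi v\|^2\le2\|Q\|_F^2\|v\|^2/n\le C\|v\|^2$. Cauchy's formula, Minkowski's inequality and (3.10) now give
$$\mathbb E\big[\mathbf 1_{\mathcal G}\|(I-\eta BW)^Lu\|^2\big]\le C\|u\|_{1/\tau}^2.$$
By (3.12) and Markov's inequality, $f(\eta A)\le Ck^{-\nu\beta}$ with probability at least $1-3\delta$ over $A,O,W$. Fubini's theorem supplies a deterministic $A$ with this success probability. Replace $\delta$ by $\delta/3$. ∎

# 4 Optimality of the exponent

In this section, $n=\infty$, $\lambda_i=i^{-\nu}$, and $A$ is any deterministic matrix. Put $\widetilde A=O^\top AO$. We may assume
$$\mathbb P(f(A)\le1)\ge0.9,\tag{4.1}$$
since otherwise both lower bounds hold.

## 4.1 How many directions can the iteration change?

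**Lemma 4.1** (Effective rank of the iteration). *Let $p>0$, and let $B$ be any square matrix with $s_j(B)\le C_0j^{-p}$. Then $(I-B)^L-I$ is the sum of a matrix of norm at most $1/2$ and a matrix of rank at most $CL^{1/p}$, where $C=C(C_0,p)$.*

*Proof.* The quantity $\Delta_r(X)=(s_1(X)\cdots s_r(X))^{1/r}$ is submultiplicative and bounds $s_r(X)$. Split $(1-x)^L-1$ into dyadic blocks. For $m=1,2,4,\dots$ with $m\le L$, write
$$P_m(x)=\sum_{m\le j<2m}\binom Lj(-x)^j=\binom Lm(-x)^m\prod_i(1-u_ix).$$
The product has fewer than $m$ factors. Its coefficient of degree $j$ has modulus at most $(L/m)^j$, so it has no zero in $|x|\le m/(2L)$. Hence $|u_i|\le2L/m$.

Take $r=\lceil(C_1L/m)^{1/p}\rceil$ with $C_1\ge2C_0$. For $j\le r$, we have $s_j(I-u_iB)\le2(r/j)^p$. Since $r!\ge(r/e)^r$,
$$\Delta_r(I-u_iB)\le2e^p,\qquad\Delta_r(B)\le\frac{C_0e^pm}{C_1L}.$$
Using $\binom Lm\le(eL/m)^m$, we obtain
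$$s_r(P_m(B))\le(2C_0e^{1+2p}/C_1)^m\le4^{-m}$$
for large $C_1$. Thus $P_m(B)$ is within $4^{-m}$ of a matrix of rank at most $(C_1L/m)^{1/p}$. Sum over dyadic $m$. ∎

## 4.2 A small loss bounds the weights

Write $A=aI+A_0$ with $\operatorname{tr}A_0=0$. Put $h=\|A_0\|_F/d$ and $\gamma=|a|+h$. Every entry of $O^\top A_0O$ has second moment at most $2h^2$.

Fix $0<\epsilon<(\nu-1)/(2\nu)$, and write $B=\Lambda^\epsilon X\Lambda^\epsilon$. Since $\sum\lambda_i^{1-2\epsilon}\le C$, we have $\mathbb E\|X\|_F^2\le C\gamma^2$. With probability at least $0.99$,
$$\|X\|_F\le C\gamma,\qquad s_j(B)\le C\gamma j^{-p},\qquad p=\tfrac12+2\nu\epsilon.\tag{4.2}$$
The second bound uses $s_{3j-2}(B)\le\lambda_j^{2\epsilon}s_j(X)$. In this section, $p$ can be any number in $(\frac12,\nu-\frac12)$.

**Lemma 4.2.** *If (4.1) holds and $d\ge L\ge L_0$, then $\gamma\le C$.*

*Proof.* Assume $\gamma\ge1$.

**Step 1: The eigenvalues.** Suppose that $f(A)\le1$ and that (4.2) holds. Let $B^\top v=\zeta v$, with $\|v\|=1$ and $|\zeta|\ge1$. Then $\|\Lambda^{-\epsilon}v\|\le C\gamma$. At least half the squared mass of $v$ therefore lies on indices with $i^{2\nu\epsilon}\le C\gamma^2$. Hence
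$$1\ge f(A)\ge|1-\zeta|^{2L}\sum_i\rho_i|v_i|^2\ge|1-\zeta|^{2L}(C\gamma)^{-C}.$$
For $L\ge L_0$, all eigenvalues thus satisfy $|\zeta_j|\le C\sqrt\gamma$. Fix $r\in(1/p,2)$. Weyl's inequality gives $\sum_j|\zeta_j|^r\le C\gamma^r$. With $r'=1+r/2<2$, we obtain
$$\mathbb P\big(|\operatorname{tr}B^2|\le C\gamma^{r'}\big)\ge0.89.\tag{4.3}$$

**Step 2: The traceless part.** Put $m_{ij}=\widetilde A_{ij}\widetilde A_{ji}$, so that $\operatorname{tr}B^2=\sum\lambda_i\lambda_jm_{ij}$. Swapping columns $1,2$ or columns $3,4$ of $O$ preserves its law. The alternating sum of the four resulting traces is
$$2(\lambda_1-\lambda_2)(\lambda_3-\lambda_4)\Pi,\qquad\Pi=m_{13}-m_{14}-m_{23}+m_{24}.$$
By (4.3), $|\Pi|\le C\gamma^{r'}$ with probability at least $0.56$.

Generate the first four columns $O_4$ of $O$ by Gram–Schmidt from standard Gaussian vectors $z_1,\dots,z_4$. Then $[z_1,\dots,z_4]=\sqrt d\,O_4R$, where $R\to I_4$ in probability as $d\to\infty$. Uniformly in $A$, it follows that $\Pi$ differs by $o_{\mathbb P}(1)h^2$ from
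$$\Pi_G=d^{-2}(z_1^\top Sz_1-z_2^\top Sz_2),$$
where $S$ is the symmetric part of $A_0(z_3z_3^\top-z_4z_4^\top)A_0$. Wick's formula gives
$$\mathbb E\Pi_G^2=\frac4{d^4}\mathbb E\|S\|_F^2=\frac4{d^4}\Big(\|A_0\|_F^4+(\operatorname{tr}A_0^2)^2+2\|A_0^2\|_F^2\Big)\ge4h^4.$$
By Fact A.4, $|\Pi|\ge ch^2$ with probability at least $0.8$ when $d$ is large. The two events intersect, so $h^2\le C\gamma^{r'}$.

**Step 3: The scalar part.** With probability at least $0.99$, $\|B-a\Lambda\|_F\le Ch$. Then $|\operatorname{tr}B^2|\ge a^2-C|a|h-Ch^2$. Together with (4.3) and Step 2, this gives $\gamma^2\le C\gamma^{r'}$. Hence $\gamma\le C$. ∎

## 4.3 Proof of the lower bounds

*Proof of Theorem 2.4(ii).* Let $\nu\ge3/2$, and take $p$ close to $\nu-\frac12$ in (4.2). By Lemmas 4.1 and 4.2, the following holds with probability at least $0.99$. On a subspace of codimension at most $k=\lceil CL^{1/p}\rceil$, we have $\|(I-B)^Lv\|\ge\|v\|/2$.

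For large $L$, $2k\le d$. The subspace meets $\operatorname{span}(e_1,\dots,e_{2k})$ in dimension at least $k$. Hence
$$f(A)\ge\rho_{2k}k/4\ge cL^{-\nu\beta/p}.$$

Now let $\nu<3/2$ and $d=L$. By Lemma 4.2, $\mathbb E|\operatorname{tr}B|\le C$. With probability at least $0.9$, the inequalities of Weyl, Jensen and Markov give
$$f(A)\ge\rho_d\sum_j|1-\zeta_j|^{2L}\ge d\rho_d\,\Big|1-\frac{\operatorname{tr}B}d\Big|^{2L}\ge cL^{-\nu\beta}.\qquad∎$$

*Proof of Theorem 2.4(iii).* If $A$ is symmetric, Jensen's inequality for the spectral measures of $B$ gives
$$f(A)\ge\sum_i\rho_i(1-\lambda_i\widetilde A_{ii})^{2L}.$$
The term $i=1$ and (4.1) show that $\widetilde A_{11}\in[0,2]$ with probability at least $0.9$. All diagonal entries have the same law.

Put $k=\lceil L^{1/\nu}\rceil$, so that $2k\le d$ for large $L$. By Markov's inequality, with probability at least $0.8$, at least half of the indices in $(k,2k]$ have $\widetilde A_{ii}\in[0,2]$. Each contributes at least $\rho_{2k}(1-2/L)^{2L}$. Thus $f(A)\ge cL^{-\beta}$. ∎

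# 5 A classical consequence: noisy single-pass regression

Consider independent samples $x_t\sim\mathcal N(0,\Sigma)$ with labels $y_t=w_*^\top x_t+\epsilon_t$. The noise is independent and centred, with variance at most one. Let $\lambda_i=i^{-\nu}$, $d\ge n$ and $\|\Sigma^{(1-\beta)/2}w_*\|\le1$.

The minimax excess risk has order $n^{-\nu\beta/(1+\nu\beta)}$. Averaged single-pass stochastic gradient descent with a scalar step size is known to attain it when $\nu\beta\ge\nu-1$ [DB16]. The remaining problems are called *hard* in [PRB18], where several passes are used.

**Corollary 5.1** (Minimax rate in one pass). *Let $0<\beta<1$ and $\nu\beta>\nu-\frac32$. Choose $p_*<p<\min\{\nu,1+\nu\beta\}$, and put $k=\lceil n^{1/(1+\nu\beta)}\rceil$ and $\eta=k^p/n$. Run*
$$w_0=0,\qquad w_{t+1}=w_t-\eta Ax_t(x_t^\top w_t-y_t).$$
*With probability at least $1-\delta$ over the matrix $A$ of Theorem 3.3, and for $n\ge n_0(\nu,\beta,p,\delta)$, the average $\bar w=\frac1n\sum_{t=1}^nw_t$ satisfies*
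$$\mathbb E\big[\|\Sigma^{1/2}(\bar w-w_*)\|^2\mid A\big]\le Cn^{-\nu\beta/(1+\nu\beta)}.$$

For $\nu\le3/2$, this covers every hard problem.

*Proof.* Take $\Sigma=\Lambda$, work on the event of Proposition 3.7, and put $u_t=\Lambda^{1/2}(w_t-w_*)$. Then
$$u_{t+1}=Tu_t+\eta Bm_t,$$
where $m_t$ is a martingale difference with conditional covariance at most $(2\|u_t\|^2+1)I$.

By (3.11), the powers of $T$ are uniformly bounded, and $s_j(T^tB)\le C\min\{j^{-p},(1+\eta t)^{-1}\}$. Since $p>1$,
$$\eta^2\sum_{t\ge0}\|T^tB\|_F^2\le C\eta^2\sum_{t\ge0}(1+\eta t)^{1/p-2}\le C\eta.$$
Thus $\mathbb E\|u_t\|^2\le C+C\eta\max_{s<t}\mathbb E\|u_s\|^2$. As $\eta\to0$ with $n$, these moments are uniformly bounded for $n\ge n_0$.

The average error is
$$\frac1n\sum_{t=1}^nT^tu_0+\frac1n\sum_{s=0}^{n-1}(I-T^{n-s})m_s.$$
Theorem 3.3 and the condition on $w_*$ give $\|T^tu_0\|\le C(\eta t)^{-\nu\beta/(2p)}$ for $1\le t\le n$. Since $\nu\beta<2p$, the first term has squared norm at most $Ck^{-\nu\beta}$.

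For $t\le n$, we have $s_j(I-T^t)\le C\min\{1,(k/j)^p\}$, so $\|I-T^t\|_F^2\le Ck$. The second term therefore has mean square at most $Ck/n$. ∎

# 6 Limitations and outlook

Our upper bounds hold with high probability. On exceptional rotations, the iteration may diverge. We therefore make no claim about the loss averaged over all rotations, or about whether training finds these weights.

The lower bounds concern long contexts. For $\nu\ge3/2$, the matching bound holds in every sufficiently large dimension. For $\nu<3/2$, it is proved at $d=L$. This determines the best dimension-free guarantee, but leaves open whether the exponent can be higher when $d\gg L$ in that range.

The constants are not optimised, and the gain may require great depth. Outside the transformer, a dense matrix step also costs $O(d^2)$ operations. Corollary 5.1 is therefore a statement about samples and iterations, not running time.

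# 7 Conclusion

The asymmetry observed in [Ott25] reflects a general effect. A fixed matrix that knows no eigenvector can polynomially shorten the time needed to learn the weak directions of a power-law problem. Two constraints limit the gain. The singular values allow a factor of about $\sqrt k$ in direction $k$, and the trace allows about one new direction per layer. Our construction reaches the more restrictive limit, and the two cross at $\nu=3/2$.

# A Appendix: supporting theoretical results

**Fact A.1** (Chevet's inequality and Gaussian concentration [Ver18]). *For a standard Gaussian matrix $G$, deterministic $S,T$ and $r\ge1$,*
$$(\mathbb E\|SGT\|^r)^{1/r}\le C\big(\|S\|\|T\|_F+\|S\|_F\|T\|+\sqrt r\|S\|\|T\|\big),$$
$$(\mathbb E\|SGT\|_F^r)^{1/r}\le C\big(\|S\|_F\|T\|_F+\sqrt r\|S\|\|T\|\big).$$

**Lemma A.2.** *Let $Y$ be symmetric, let $S$ be square, and put $y_r=\|Y\|_F+\sqrt r\|Y\|$. Then*
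$$\big(\mathbb E\|Y(GSG^\top-(\operatorname{tr}S)I)Y\|^r\big)^{1/r}\le C\big(y_r\|Y\|\|S\|_F+y_r^2\|S\|\big).$$

*Proof.* We use the standard Gaussian decoupling argument. By Jensen's inequality, replace the mean by $G'SG'^\top$, with $G'$ an independent copy of $G$. Replacing $(G,G')$ by $(G+G',G-G')/\sqrt2$ turns the difference into $GSG'^\top+G'SG^\top$. For each term, apply Fact A.1 first to one Gaussian matrix and then to the other. Infinite block sums follow by Fatou's lemma. ∎

**Fact A.3** ([BBH23, Theorem 2.1 and Remark 2.6], arXiv version). *Let $X=X_0+\sum_ig_iX_i$ be a complex $m\times m$ matrix, with independent real standard Gaussians $g_i$. Put*
$$\sigma^2=\max\Big\{\Big\|\sum_iX_i^*X_i\Big\|,\Big\|\sum_iX_iX_i^*\Big\|\Big\},$$
*and let $v^2$ be the norm of the covariance matrix of the entries of $X$. If $X_{\rm free}$ is invertible, then, with probability at least $1-e^{-t^2}$,*
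$$s_{\min}(X)\ge\|X_{\rm free}^{-1}\|^{-1}-C\big(\sqrt{v\sigma}\,(\log2m)^{3/4}+vt\big).$$

**Fact A.4** (Carbery–Wright [CW01]). *A nonzero real polynomial $P$ of degree at most four in independent Gaussians satisfies $\mathbb P(|P|\le t(\mathbb EP^2)^{1/2})\le Ct^{1/4}$.*

**Fact A.5** (Matrix inequalities [Bha97]). *The eigenvalues of $X$ satisfy $\sum|\zeta_j|^r\le\sum s_j(X)^r$ for $r>0$ (Weyl). The product of the first $r$ singular values is submultiplicative (Horn). For $H\succeq0$, $\|H^{1/2}XH^{1/2}\|\le\frac12\|HX+XH\|$ (Heinz).*
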